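# Logical Equivalence and Definability in a Hyperlogic for Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which properties of finite turn-based stochastic games can be expressed in the probabilistic hyperlogic HyperSt², interpreted over memoryful probabilistic strategies. We show that two finite games satisfy the same sentences exactly when they are related by a *twist*, a renaming of states that may change at every time step. Deciding this is graph-isomorphism-complete. We then consider games that are strongly connected, aperiodic, and offer at least one genuine choice. On these games the logic is expressively complete: it defines exactly the twist-invariant properties definable in second-order arithmetic, and a fixed number of plays suffices for all of them. None of the three conditions can be dropped. On the same games, HyperSt² therefore subsumes PATL\*, reward-free rPATL with nested Nash equilibria and, for one agent, HyperPCTL. It does not subsume the LTL fragment of stochastic game logic, which confirms a conjecture of Gerlach, Löding and Ábrahám.

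## 1 Introduction

A *hyperproperty* constrains several executions of a system at once [6]. Gerlach, Löding and Ábrahám [10] brought this viewpoint to turn-based stochastic games with the logic HyperSt². A sentence of this logic places finitely many *plays* on states of a game, equips them with strategies, and compares the probabilities of events while the plays advance independently and synchronously. It can also test whether two plays occupy the same state.

The expressiveness of HyperSt² has so far been studied by comparison with other logics. In this paper we ask two intrinsic questions. *Which games can the logic tell apart, and which classes of games can it define?*

Since the logic has state quantifiers and equality, one might expect it to determine a finite game up to isomorphism. Since a sentence has only finitely many plays, which can only move forward, one might expect it to define few global properties. Both expectations fail.

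**Example 1.** Consider a one-agent game $\mathcal G$ with a state $r$ labeled $\mathit{init}$ and states $s_0,s_1$ labeled $\mathsf p$. From $r$ the play moves to $s_0$ or $s_1$ with probability $1/2$ each. At $s_i$ the agent may return to $r$ or stay at $s_i$. The game $\mathcal G'$ is the same, except that staying is replaced by moving to $s_{1-i}$.

Exchanging the names of $s_0$ and $s_1$ at all odd times turns the plays of $\mathcal G$ into those of $\mathcal G'$. No sentence detects this, because it compares states only at equal times. So HyperSt² cannot express that a game has a self-loop, even among strongly connected aperiodic games with a choice. Yet on that class, as we will see, it can express that the number of states is prime, or that this number codes a true sentence of first-order arithmetic.

*Related Work.* Characterizations of logical equivalence go back to Hennessy and Milner [13]. For PCTL on Markov chains the answer is probabilistic bisimilarity [3], and for ATL it is alternating bisimilarity [2]. Non-probabilistic hyperlogics have been related to first-order and monadic second-order logic with an equal-level predicate [7,8]. For probabilistic hyperlogics with strategy quantifiers, previous work concerns model checking and pairwise comparisons [1,10,11]. We know of no earlier characterization of their logical equivalence or of their definable classes.

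The closest precedent for our completeness theorem is the equivalence of quantified CTL and monadic second-order logic, due to Laroussinie and Markey [15]. They also use strategies to simulate quantified labelings, in games built for that purpose [16]. Encodings of higher-order arithmetic are an established tool for the decision problems of hyperlogics [9,18], and [18] derives a bound on the number of second-order variables in second-order HyperLTL. We use both ideas. The difficulty in our setting is that the game may not be modified and may carry no labels: one sentence must find arithmetic inside every game of the class, and then use it to read that game's transition probabilities.

For digraphs, the phenomenon of Example 1 is the failure of cancellation for direct products with directed paths, studied by Lovász [17] and by Hammack and Toman [12]. We borrow the word "twist" from the analogous construction for graded algebras [20].

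*Contributions.* All results concern finite games with rational probabilities and memoryful probabilistic strategies.

- Logical equivalence is the existence of a twist (Theorem 1). It is graph-isomorphism-complete (Theorem 2), although model checking is undecidable [10].
- On strongly connected aperiodic games with a choice, the definable classes are exactly the twist-invariant classes definable in second-order arithmetic (Theorem 3). On these games, boundedly many plays suffice, and strategy quantifiers inside probability operators can be eliminated.
- The corresponding statement holds for games with an initial state, provided that a choice occurs at every depth and always remains reachable (Theorem 4).
- On the games of Theorem 3, the open problem of [10] about nested Nash equilibria has a positive answer (Corollary 2). The conjecture of [10] about stochastic game logic is true (Proposition 2).

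*Organization.* Section 2 fixes notation. Sections 3 and 4 treat equivalence and definability. Section 5 draws consequences for other logics, and Section 6 concludes. The two longer proofs are sketched in the main text and given in full in the appendices.

## 2 Preliminaries

We fix a finite non-empty set $\mathit{Ags}$ of agents and a finite set $\mathsf{AP}$ of atomic propositions.

**Definition 1.** A *game* $\mathcal G$ has a finite non-empty set $S$ of states. Each state $s$ has an owner in $\mathit{Ags}$, a label $L(s)\subseteq\mathsf{AP}$, and a finite non-empty set $\mathit{Act}(s)$ of actions. Each action $a\in\mathit{Act}(s)$ has a rational distribution $\mathbf P(s,a,\cdot)$ on $S$.

Let $D(s)$ be the convex hull of these distributions. We call $s$ a *choice state* if $D(s)$ has more than one element. The *color* of a state consists of its label and, if it is a choice state, its owner. With $\langle\cdot,\cdot\rangle$ the usual inner product, we have

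$$s\text{ is a choice state}\iff \langle\mu,\mu\rangle\ne\langle\mu,\nu\rangle\text{ for some }\mu,\nu\in D(s),\tag{1}$$

because $\langle\mu,\mu-\nu\rangle+\langle\nu,\nu-\mu\rangle=\|\mu-\nu\|^2$.

The graph of $\mathcal G$ has an edge from $s$ to $s'$ if $\mathbf P(s,a,s')>0$ for some $a$. A *history* is a finite path $u=s_0\ldots s_t$ of this graph, and its length is $|u|=t$. It is a *choice history* if $\mathrm{last}(u)=s_t$ is a choice state. For $I\subseteq S$, let $I_t$ be the set of last states of the histories of length $t$ that start in $I$.

The strategies of [10] have countable memory, updated deterministically along the visited states, and they matter only through the successor distributions they induce. We may therefore define an *$A$-strategy*, for $A\subseteq\mathit{Ags}$, as a function that assigns an element of $D(\mathrm{last}(u))$ to each choice history $u$ whose last state is owned by $A$. A *joint strategy* $\sigma$ is an $\mathit{Ags}$-strategy, extended to all other histories in the only possible way. We write $w(\sigma,u)$ for the probability that $\sigma$ produces $u$ from the first state of $u$.

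**Definition 2 ([10]).** The *bodies* $\varphi$ and *probability expressions* $\eta$ of HyperSt² are given by

$$\begin{aligned}
\varphi&::=\top\mid \mathsf p_x\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\eta<\eta\mid\langle\!\langle A\rangle\!\rangle_X\,\varphi,\\
\eta&::=\mathbb P(\bigcirc\varphi)\mid\mathbb P(\varphi\,\mathsf U\,\varphi)\mid q\mid\eta+\eta\mid\eta\cdot\eta,
\end{aligned}$$

where $x,y$ are state variables, $X$ is a finite set of state variables, and $q\in\mathbb Q$. Other comparisons and universal strategy quantifiers are abbreviations.

A *context* gives each state variable, also called a *play*, a current state and a joint strategy. Atoms refer to the current states. The formula $\langle\!\langle A\rangle\!\rangle_X\varphi$ holds if, for some $A$-strategy $\alpha$, the body $\varphi$ holds after $\alpha$ overwrites the choices of $A$ in all plays of $X$. Probabilities refer to running all plays independently and synchronously. A subformula at time $t$ is evaluated at the states then reached, under the *residual* strategies, which remember the history of their own play.

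A body is *closed* if its truth depends only on the current states. Every body $\langle\!\langle\mathit{Ags}\rangle\!\rangle_X\varphi$ in which $X$ contains all variables is closed. Prefixing such a quantifier to a closed body does not change its meaning, and we do so tacitly to meet the well-formedness conditions of [10]. A *sentence* is a closed body preceded by quantifiers $\exists x$ or $\forall x$, ranging over $S$, for all its variables.

## 3 Logical Equivalence

We apply injections between state sets also to distributions and to sets of distributions, by renaming coordinates.

**Definition 3.** Let $\mathcal G,\mathcal G'$ be games, $I\subseteq S$ and $I'\subseteq S'$. A *twist* from $(\mathcal G,I)$ to $(\mathcal G',I')$ is a sequence of bijections $\theta_t\colon I_t\to I'_t$, $t\in\mathbb N$, such that for all $t$ and all $s\in I_t$:

- **(T1)** $s$ and $\theta_t(s)$ have the same color;
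- **(T2)** $D'(\theta_t(s))=\theta_{t+1}D(s)$.

We then write $(\mathcal G,I)\approx(\mathcal G',I')$. We write $\mathcal G\approx\mathcal G'$ for $(\mathcal G,S)\approx(\mathcal G',S')$.

The games of Example 1 are related by the twist in which $\theta_t$ is the $t$-th power of the transposition of $s_0$ and $s_1$.

Call a game *lazy* if $\mathbf P(s,a,s)>1/2$ for all $s$ and $a\in\mathit{Act}(s)$. A twist between lazy games is constant, since a distribution in (T2) gives weight above $1/2$ to both $\theta_t(s)$ and $\theta_{t+1}(s)$. On lazy games, $\approx$ is thus *isomorphism*: the existence of one bijection that preserves colors and the polytopes $D(s)$.

**Lemma 1.** *Let $\theta$ be a twist from $(\mathcal G,I)$ to $(\mathcal G',I')$, and let $c$ assign states in $I_t$ to the variables. A closed body holds in $\mathcal G$ under $c$ iff it holds in $\mathcal G'$ under $\theta_t\circ c$.*

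*Proof.* Send a history $u=s_0\ldots s_k$ with $s_0\in I_t$ to $u'=\theta_t(s_0)\ldots\theta_{t+k}(s_k)$. By (T2), this is a bijection onto the histories starting in $I'_t$. Send a strategy $\sigma$ on these histories to the strategy $\sigma'$ with $\sigma'(u')=\theta_{t+|u|+1}\sigma(u)$. By (T1) and (T2), this is a bijection between $A$-strategies for every $A$. It preserves the probabilities of histories and commutes with overwriting. Residuals after $j$ steps correspond in the same way, with $t+j$ in place of $t$.

By structural induction, for all $t$ at once, corresponding contexts satisfy the same bodies and give the same values to probability expressions. The case $\mathsf p_x$ uses (T1). Equality and shared strategies are preserved because the same bijection is applied to all plays. ∎

**Theorem 1.** *Two finite games $\mathcal G,\mathcal G'$ satisfy the same HyperSt² sentences iff $\mathcal G\approx\mathcal G'$.*

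*Proof (Sketch).* One direction follows from Lemma 1. For the other, we construct the $\theta_t$ one after another, each preserving all closed bodies. Placing many plays on each state lets the Next operator compute polynomials in the transition probabilities, summed over all candidates for $\theta_{t+1}$. Two non-negative polynomials then isolate a candidate satisfying (T2). The full proof is in Appendix A. ∎

A twist is an infinite object, but quadratically many steps decide whether one exists.

**Theorem 2.** *Deciding whether two finite games satisfy the same HyperSt² sentences is polynomial-time equivalent to graph isomorphism.*

*Proof.* *Membership:* We may assume $|S|=|S'|=n$. The sets $S_0\supseteq S_1\supseteq\cdots$ are constant from index $n$ on, and so are the sets $S'_t$. A *$k$-twist* is a sequence $\theta_0,\ldots,\theta_k$ satisfying (T1) for $t\le k$ and (T2) for $t<k$. Let $X_k$ be the set of first components of $k$-twists from $(\mathcal G,S_n)$ to $(\mathcal G',S'_n)$. Define $H_k$ likewise, from $(\mathcal G,S_n)$ to itself.

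Since $k$-twists can be composed and inverted, $H_k$ is a group, and $X_k$ is empty or has $|H_k|$ elements. The groups $H_k$ decrease, so $H_k=H_{k+1}$ for some $k\le\log_2 n!\le n^2$.

Put $m=n^2+n+1$, and suppose that there is an $m$-twist from $(\mathcal G,S)$ to $(\mathcal G',S')$. Then $\theta_n\in X_{k+1}\subseteq X_k$, so $X_{k+1}=X_k$ by cardinality. Every member of $X_k$ thus begins a $(k+1)$-twist, whose second component again lies in $X_k$. Iterating from $\theta_n$ extends $\theta_0,\ldots,\theta_n$ to a twist. Hence $\mathcal G\approx\mathcal G'$ iff an $m$-twist exists.

For each game, build a graph with a vertex $(t,s)$ for $t\le m$ and $s\in S_t$, colored by $t$ and the color of $s$. For $t<m$ and each extreme point $\mu$ of $D(s)$, add an uncolored vertex. Join it to $(t,s)$, and join it to each $(t+1,s')$ with $\mu(s')>0$ by an edge colored $\mu(s')$. The extreme points are found by linear programming. The two graphs are isomorphic iff an $m$-twist exists, and isomorphism of colored graphs reduces to graph isomorphism.

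*Hardness:* Given a connected graph with at least two vertices, take its vertices as unlabeled states of one agent. At $v$, one action stays at $v$. For each neighbor $v'$, another action moves to $v'$ with probability $1/3$ and otherwise stays. These games are lazy, so two of them are related by a twist iff the graphs are isomorphic. ∎

## 4 Expressive Completeness

A game is *primitive* if its graph is strongly connected and aperiodic. Equivalently, $\{s\}_t=S$ for every state $s$ and all large $t$. Let $\mathfrak P$ be the class of primitive games that have at least one choice state.

A class of games is *analytical* if the set of codes of its members is definable in second-order arithmetic without parameters. This includes all decidable classes and the whole arithmetical hierarchy.

**Theorem 3.** *There is a constant $N$ such that the following are equivalent for every class $\mathcal K\subseteq\mathfrak P$.*

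1. *There is a HyperSt² sentence $\varphi$ with $\mathcal K=\{\mathcal G\in\mathfrak P\mid\mathcal G\models\varphi\}$.*
2. *$\mathcal K$ is analytical and closed under $\approx$ within $\mathfrak P$.*
3. *There is a sentence as in 1 with at most $N$ state quantifiers, all universal, and with no strategy quantifier inside a probability operator.*

*Proof (Sketch).* If three plays $x,y,z$ occupy the same state, then comparing $\mathbb P(\bigcirc\,x=y)$ with $\mathbb P(\bigcirc\,x=z)$ reads one bit from their strategies. This needs neither labels nor any knowledge of the game. Such bits let three plays act as a pointer to a choice history.

Two pointers address any sufficiently long history, one giving the route and the other the stopping time. We can then measure the probability of that history under any strategy. This yields real arithmetic, the natural numbers, and quantification over labelings of histories. The sentence guesses a game in $\mathcal K$ and a labeling that describes a twist onto it. The full proof is in Appendix B. ∎

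In particular, on lazy strongly connected games with a choice state, HyperSt² defines exactly the isomorphism-invariant analytical properties.

Most specifications start all plays in one initial state, and for these we do not need strong connectivity. A *pointed game* $(\mathcal G,r)$ satisfies a closed body if the body holds with all plays at $r$. We call $(\mathcal G,r)$ *$T$-live* if

- every history from $r$ is a prefix of a choice history, and
- there are choice histories from $r$ of every length $t\ge T$.

For instance, every pointed game becomes $0$-live if each move also lets the owner choose an irrelevant bit, recorded in the next state.

**Theorem 4.** *Within the $0$-live pointed games, a class is definable by a closed body iff it is analytical and closed under the relation $(\mathcal G,\{r\})\approx(\mathcal G',\{r'\})$. Again $N$ plays suffice, with no strategy quantifier inside a probability operator.*

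This is also proved in Appendix B. The next result shows that none of the three conditions defining $\mathfrak P$ can be omitted from Theorem 3.

**Proposition 1.** *Having an even number of states is decidable and invariant under $\approx$. It is not definable on any of the following classes:*

- *(a) primitive games without choice states;*
- *(b) games in which every state is a choice state with a self-loop;*
- *(c) strongly connected games in which every state is a choice state.*

*Proof.* Invariance holds because $\theta_0$ is a bijection. Fix a sentence with $n$ state quantifiers. All games below are unlabeled and owned by one agent.

(a) Take the Markov chain on $m$ states with all transition probabilities $1/m$. The equality patterns of the $n$ plays at positive times are independent and identically distributed, and their probabilities are rational functions of $m$. A rational function has eventually constant sign. By induction, for large $m$, the truth of each subformula depends only on the current pattern and not on $m$, and for each pattern every probability expression is a rational function of $m$. Indeed, the value of $\mathbb P(\varphi\,\mathsf U\,\psi)$ is $0$, $1$, or $q_\psi/(1-q_{\varphi\wedge\neg\psi})$, where $q_\chi$ is the probability that a fresh pattern satisfies $\chi$. So the truth of the sentence is eventually constant in $m$.

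(b) Let $\mathcal T$ have three states, each with a deterministic action to every state. Let $m\mathcal T$ be the disjoint union of $m$ copies, with states $\mathbb Z_m\times\{1,2,3\}$. Call two tuples of states *similar* if an isomorphism between the unions of the copies they meet maps one to the other. Similar tuples satisfy the same closed bodies, by Lemma 1. For $m\ge n$, any extension of one of two similar tuples of length below $n$, taken from $m\mathcal T$ and $(m+1)\mathcal T$, can be matched in the other game. So the sentence does not separate these two games.

(c) Modify $m\mathcal T$ so that the actions at $(i,j)$ lead to the states $(i+1,j')$. The result is strongly connected, and $\theta_t(i,j)=(i+t,j)$ is a twist from $m\mathcal T$ to it. Now apply (b) and Lemma 1. ∎

**Corollary 1.** *The hierarchy given by the number of state quantifiers collapses on $\mathfrak P$, but not on all finite games. The hierarchy given by the nesting depth of strategy quantifiers does not collapse even on $\mathfrak P$.*

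*Proof.* The collapse is Theorem 3. On all finite games, $n$ state quantifiers do not separate $n\mathcal T$ from $(n+1)\mathcal T$, whereas $3n+1$ do.

A sentence of strategy-quantifier depth $d$ defines a $\Delta^1_{d+1}$ class (Lemma 2 in Appendix B). Choose an analytical set $Z\subseteq\mathbb N$ outside $\Delta^1_{d+1}$. By Theorem 3, the property $|S|\in Z$ is definable on $\mathfrak P$. It needs depth greater than $d$, because we can compute a member of $\mathfrak P$ of any given size at least two. ∎

## 5 Relationship to Other Logics

As in [10], logics evaluated at an initial state are compared with HyperSt² on games in which exactly that state is labeled $\mathit{init}$. All logics are interpreted over memoryful probabilistic strategies that observe states, and all constants are rational.

### 5.1 PATL\*, Nash Equilibria and HyperPCTL

PATL\* [5] allows arbitrary nesting of temporal operators. PATL$_{\rm NE}$ is the reward-free fragment, considered in [10], of rPATL with social welfare subgame perfect $\epsilon$-Nash equilibria [14]. The translation in [10] excludes equilibria nested inside strategy quantifiers, and the general case is posed there as an open problem. HyperPCTL [1] quantifies over schedulers before states, and [10] conjectures that HyperSt² does not subsume it. None of these differences is an obstacle on $\mathfrak P$.

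**Corollary 2.** *On games in $\mathfrak P$ with a unique initial state, every formula of PATL\* or PATL$_{\rm NE}$ is equivalent to a HyperSt² sentence. On one-agent games in $\mathfrak P$, so is every HyperPCTL formula.*

*Proof.* These logics quantify over states, strategies and positions, and compare probabilities of $\omega$-regular events over the truth values of subformulas. Their semantics can therefore be written in second-order arithmetic. By Theorem 3, it remains to prove invariance.

In a primitive game $S_t=S$ for all $t$, so every shift $(\theta_{t+j})_t$ of a twist is a twist. For PATL\* and PATL$_{\rm NE}$, we show by induction that $s$ and $\theta_0(s)$ satisfy the same state formulas, for all twists $\theta$ at once. The hypothesis, applied to the shifts, shows that corresponding paths satisfy the same path formulas. The bijections in the proof of Lemma 1 thus preserve the probability of each path formula from every starting state. They also respect coalitions and unilateral deviations. Hence they preserve strategy quantification, subgame perfect $\epsilon$-equilibria, and social welfare.

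In HyperPCTL all quantifiers are instantiated at time $0$, so the same bijections apply whatever their order. Bounded Until is treated like Until. ∎

### 5.2 Stochastic Game Logic

SGL [4] evaluates a subformula at a later state by *restarting* the current strategy there. Under a fixed strategy, the truth of a subformula thus depends on the state alone. This lets SGL recognize the same state at different times. Its fragment SGL$_{\rm LTL}$, which has only Boolean and temporal path operators and explicit strategy quantifiers, was conjectured in [10] not to embed into HyperSt².

**Proposition 2.** *SGL$_{\rm LTL}$ is not subsumed by HyperSt², even on one-agent games in $\mathfrak P$ with three states.*

*Proof.* Let $\mathit{back}:=\mathbb P_{=1}(\bigcirc\mathit{init})$, and evaluate

$$\langle\!\langle1\rangle\!\rangle\Big(\mathbb P_{>0}(\bigcirc\mathit{back})\wedge\mathbb P_{>0}\big(\bigcirc(\neg\mathit{back}\wedge\mathbb P_{>0}(\bigcirc(\mathsf p\wedge\neg\mathit{back})))\big)\Big)$$

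at $r$ in the games of Example 1. In $\mathcal G$ it is witnessed by returning from $s_0$ and staying at $s_1$.

In $\mathcal G'$, the first conjunct requires $\mathit{back}$ at some $s_i$. The second then requires $s_{1-i}$ to have a successor satisfying $\mathsf p\wedge\neg\mathit{back}$. Its only successor labeled $\mathsf p$ is $s_i$, so the formula fails. By Theorem 1, no HyperSt² sentence separates the two games. ∎

## 6 Conclusion

HyperSt² sees a finite game exactly up to a time-dependent renaming of its states. On primitive games with a single genuine choice, it already expresses every analytical property compatible with this limitation, using a fixed number of plays.

Our completeness theorems do not cover games with reachable absorbing states. We also do not settle whether PATL$_{\rm NE}$ and HyperPCTL are subsumed on all games. Finally, we have made no attempt to minimize the number of plays.

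*Open Problem.* What is the least $N$ for which Theorem 3 holds?

## A Logical Equivalence (Theorem 1 from Section 3)

If $\mathcal G\approx\mathcal G'$, then the games satisfy the same sentences by Lemma 1, since $\theta_0$ is a bijection from $S$ to $S'$. Conversely, assume that they satisfy the same sentences.

Let $\mathcal H$ range over $\{\mathcal G,\mathcal G'\}$, with state set $S^{\mathcal H}$. Call an injection $\rho\colon S_t\to S^{\mathcal H}_t$ *elementary* if, for every assignment $c$ into $S_t$, each closed body has the same truth value under $c$ and under $\rho\circ c$. We use the same term with the roles of the games exchanged. We construct elementary bijections $\theta_t\colon S_t\to S'_t$ that form a twist.

*Colors.* Elementary injections preserve labels. By (1), the closed body

$$\langle\!\langle\mathit{Ags}\rangle\!\rangle_{x,y,z}\,\langle\!\langle g\rangle\!\rangle_z\ \ \mathbb P(\bigcirc\,x=y)\ne\mathbb P(\bigcirc\,x=z)$$

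holds with all three plays at $s$ iff $s$ is a choice state owned by $g$. So elementary injections satisfy (T1).

*Defining the elementary injections.* For every $t$ there are a closed body $\chi_t$ with variable set $X$ and a surjection $c\colon X\to S_t$ with the following property:

> (∗) An assignment $X\to S^{\mathcal H}_t$ satisfies $\chi_t$ iff it equals $\rho\circ c$ for an elementary injection $\rho\colon S_t\to S_t^{\mathcal H}$.

To construct them, start with one variable assigned to each state of $S_t$. For each of the finitely many non-elementary injections into either game, choose a closed body on fresh variables that holds under some assignment into $S_t$ and fails under the image of that assignment. Let $c$ be the union of all these assignments. Let $\chi_t$ be the conjunction of the chosen bodies with all equalities and inequalities between variables that hold under $c$. An assignment satisfying the latter has the form $\rho\circ c$ with $\rho$ injective. It satisfies the chosen bodies iff $\rho$ is elementary.

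*The first bijection.* The existential closure of $\chi_0$ holds in $\mathcal G$, hence in $\mathcal G'$. So there is an elementary injection $\theta_0\colon S\to S'$. By symmetry $|S|=|S'|$, and $\theta_0$ is a bijection.

*The next bijection.* Suppose that $\theta_t$ has been constructed. Take $\chi_{t+1}$, $X$ and $c$ as in (∗). Let

$$E=\{(s,a)\mid s\in S_t,\ a\in\mathit{Act}(s)\}.$$

Each play will have a *kind* in $E$. Give $x\in X$ a kind $k(x)=(s,a)$ with $\mathbf P(s,a,c(x))>0$. Such a kind exists because $c(x)\in S_{t+1}$.

Consider a context of $\mathcal H$ in which all plays are in $S_t^{\mathcal H}$ and all plays of kind $k$ take their next step according to one distribution $\mu_k$. For each elementary $\rho\colon S_{t+1}\to S^{\mathcal H}_{t+1}$, define a vector $v_\rho\in\mathbb R^{E\times S_{t+1}}$ by $v_\rho(k,s')=\mu_k(\rho(s'))$. Put

$$W(v)=\prod_{x\in X}v(k(x),c(x)).$$

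Given a monomial $m(v)=\prod_j v(k_j,s_j)$, introduce a fresh play $y_j$ of kind $k_j$ for each factor, and pick $x_j\in X$ with $c(x_j)=s_j$. By (∗) and independence,

$$\mathbb P\Big(\bigcirc\big(\chi_{t+1}\wedge\textstyle\bigwedge_j y_j=x_j\big)\Big)=\displaystyle\sum_\rho W(v_\rho)\,m(v_\rho).$$

By linearity, every rational polynomial $q$ has a probability expression $[q]$ whose value in all such contexts is $\sum_\rho W(v_\rho)\,q(v_\rho)$.

Now take $\mathcal H=\mathcal G$ and $\mu_{(s,a)}=\mathbf P(s,a,\cdot)$. The vectors $v_\rho$ form a finite set $V$ of rational points. It contains $v^*:=v_{\rm id}$, and $W(v^*)>0$. Define

$$q_0(v)=\prod_{v'\in V}\|v-v'\|^2,\qquad q_1(v)=\prod_{v'\in V\setminus\{v^*\}}\|v-v'\|^2.$$

Let $\psi$ be the body $[q_0]=0\wedge[q_1]>0$, preceded for each kind by one quantifier $\langle\!\langle\mathit{Ags}\rangle\!\rangle$ shared by all plays of that kind. Every kind occurs, since $q_0$ involves every coordinate.

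The body $\psi$ is closed, and it holds in $\mathcal G$ when the plays of kind $(s,a)$ are at $s$. Since $\theta_t$ is elementary, it holds in $\mathcal G'$ when they are at $\theta_t(s)$. The witnessing strategies give distributions $\mu'_{(s,a)}\in D'(\theta_t(s))$. From now on, $v_\rho$ refers to these distributions.

All summands of $[q_0]$ and $[q_1]$ are non-negative. So some elementary $\rho\colon S_{t+1}\to S'_{t+1}$ has $W(v_\rho)q_1(v_\rho)>0$, and this $\rho$ also has $q_0(v_\rho)=0$. Thus $v_\rho$ lies in $V$ but not in $V\setminus\{v^*\}$, that is, $v_\rho=v^*$. Each row of $v^*$ sums to $1$, so $\mu'_{(s,a)}=\rho\,\mathbf P(s,a,\cdot)$. By convexity,

$$\rho D(s)\subseteq D'(\theta_t(s))\qquad\text{for all }s\in S_t.$$

The same argument for $\theta_t^{-1}$ gives an injection $\rho'\colon S'_{t+1}\to S_{t+1}$ with $\rho'D'(\theta_t(s))\subseteq D(s)$. Both injections are therefore bijections, and

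$$\rho'\rho D(s)\subseteq\rho'D'(\theta_t(s))\subseteq D(s).$$

The permutation $\rho'\rho$ has finite order, so both inclusions are equalities. Hence $\theta_{t+1}:=\rho$ is an elementary bijection satisfying (T2). ∎

## B Expressive Completeness (Theorems 3 and 4 from Section 4)

We begin with the upper bound.

**Lemma 2.** *Satisfaction of a fixed body or sentence of strategy-quantifier depth $d$ is $\Delta^1_{d+1}$, uniformly in the game and the context.*

*Proof.* A strategy is a countable family of reals, so it can be coded by a subset of $\mathbb N$. Being a code, overwriting, and taking residuals are arithmetical. The value of a probability operator is a countable sum, over tuples of finite histories, that is arithmetical in the strategies and in the satisfaction relations of the subformulas. The class $\Delta^1_{d+1}$ is closed under such definitions. A strategy quantifier adds one set quantifier, and a state quantifier is a number quantifier. ∎

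For the converse, fix a pointed game $(\mathcal G,r)$ that is $T$-live for some $T$. All histories and all plays now start at $r$. **None of the formulas below depends on the game.**

Let $\gamma$ be the strategy that picks actions uniformly. It gives positive probability to every history. We abbreviate $\mathbb P(\varphi\,\mathsf U\,\psi)>0$ by $\mathsf E(\varphi\,\mathsf U\,\psi)$. This formula holds iff it has a finite witness of positive probability.

### B.1 Pointers

A *block* $B$ consists of three plays $x_B,y_B,z_B$. Quantifying over a block means quantifying separately over their three joint strategies $\sigma_x,\sigma_y,\sigma_z$.

A history $u$ is *common* if it has positive probability under all three strategies. It is *marked* if $\langle\sigma_x(u),\sigma_y(u)\rangle\ne\langle\sigma_x(u),\sigma_z(u)\rangle$. Let $M_B$ be the set of common marked histories that have no marked proper prefix. All its members are choice histories.

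For every choice history $h$ we can arrange $M_B=\{h\}$. Take $\mu,\nu$ as in (1), set

$$\sigma_x(h)=\sigma_y(h)=\mu,\qquad\sigma_z(h)=\nu,\tag{2}$$

and let all three strategies follow $\gamma$ elsewhere.

Define

$$\begin{aligned}
\mathit{tog}_B&:=x_B=y_B\wedge x_B=z_B,\\
\mathit{mark}_B&:=\mathit{tog}_B\wedge\mathbb P(\bigcirc\,x_B=y_B)\ne\mathbb P(\bigcirc\,x_B=z_B),\\
\mathit{on}_B&:=\mathsf E(\mathit{tog}_B\,\mathsf U\,\mathit{mark}_B),\\
\mathit{go}_B&:=\mathit{on}_B\wedge\neg\mathit{mark}_B.
\end{aligned}$$

Note that $\mathit{mark}_B$ implies $\mathit{on}_B$, which implies $\mathit{tog}_B$.

**Lemma 3.** *Along any paths of the three plays, the following are equivalent.*

- *$\mathit{go}_B$ holds at all times before $t$, and $\mathit{on}_B$ holds at time $t$.*
- *The paths share a prefix $u$ of length $t$, and $u$ is a prefix of a member of $M_B$.*

*In that case, $\mathit{mark}_B$ holds at time $t$ iff $u\in M_B$.*

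*Proof.* Either condition forces the paths to share their prefix $u$ of length $t$. After a shared prefix $v$, the plays use their residual strategies. So $\mathit{mark}_B$ holds there iff $v$ is marked, and $\mathit{on}_B$ holds there iff $v$ is a prefix of a common marked history. The first condition therefore says that $u$ has no marked proper prefix and is a prefix of a common marked history. Passing to the shortest marked prefix of that history shows that this is the second condition. The last claim holds because members of $M_B$ have no marked proper prefix. ∎

By Lemma 3 and independence, the formula

$$\mathit{meet}(B,C):=\mathsf E\big((\mathit{go}_B\wedge\mathit{go}_C\wedge x_B=x_C)\ \mathsf U\ (\mathit{mark}_B\wedge\mathit{mark}_C\wedge x_B=x_C)\big)$$

says that $M_B\cap M_C\ne\emptyset$. Since every singleton can be realized, the formula

$$\mathit{one}(B):=\mathit{on}_B\wedge\forall C\,\forall C'\,\big(\mathit{meet}(B,C)\wedge\mathit{meet}(B,C')\Rightarrow\mathit{meet}(C,C')\big)$$

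says that $|M_B|=1$. We reserve the two auxiliary blocks $C,C'$ and reuse them throughout.

### B.2 A First-Order Language

A history is *clocked* if it is a prefix of a choice history and has the same length as some choice history. In a $T$-live game, all histories of length at least $T$ are clocked.

Let $\mathfrak A(\mathcal G,r)$ be the structure with three sorts: reals, joint strategies, and clocked histories. Its relations are:

- the order and the graphs of addition and multiplication on the reals;
- $|u|\le|v|$ and the prefix relation $u\preceq v$;
- $u\sim v$, meaning that $|u|=|v|$ and $\mathrm{last}(u)=\mathrm{last}(v)$;
- $\mathsf p(u)$, meaning that $\mathsf p\in L(\mathrm{last}(u))$;
- $\mathit{own}_g(u)$, meaning that $\mathrm{last}(u)$ is a choice state owned by $g$;
- $\xi=w(\sigma,u)$.

Equality of reals and of histories is definable. Equality of strategies is not part of the language.

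**Lemma 4.** *For every first-order sentence $\Phi$ with $k$ distinct variables, there is a closed body with at most $10k+6$ plays and no strategy quantifier inside a probability operator, with the following property. For every $(\mathcal G,r)$ that is $T$-live for some $T$, the body holds in $(\mathcal G,r)$ iff $\mathfrak A(\mathcal G,r)\models\Phi$.*

*Proof.* Each first-order variable receives its own plays, whose strategies represent its value. A strategy variable $\sigma$ receives one play $x_\sigma$.

*Histories.* A history variable $u$ receives two blocks $B$ and $K$. If $M_B=\{h\}$, $M_K=\{h'\}$ and $|h'|\le|h|$, they represent the prefix of $h$ of length $|h'|$. Exactly the clocked histories arise in this way. Put

$$\mathit{go}_u:=\mathit{go}_B\wedge\mathit{go}_K,\qquad\mathit{end}_u:=\mathit{on}_B\wedge\mathit{mark}_K,\qquad x_u:=x_B.$$

By Lemma 3, the representation is valid iff $\mathit{one}(B)\wedge\mathit{one}(K)\wedge\mathsf E(\mathit{go}_u\,\mathsf U\,\mathit{end}_u)$ holds. For a valid representation, the same lemma gives two facts:

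- $\mathit{go}_u$ holds before time $t$ and $\mathit{end}_u$ holds at time $t$ iff $t=|u|$ and the blocks have followed $h$ and $h'$ up to time $t$;
- $\mathit{go}_u$ holds up to and including time $t$ iff $t<|u|$ and the blocks have followed $h$ and $h'$ up to time $t$.

Different variables use independent plays. Writing $\mathit{at}_v$ for $\mathit{go}_v\vee\mathit{end}_v$, we can therefore translate

$$\begin{aligned}
\mathsf p(u)&\ \mapsto\ \mathsf E\big(\mathit{go}_u\ \mathsf U\ (\mathit{end}_u\wedge\mathsf p_{x_u})\big),\\
|u|\le|v|&\ \mapsto\ \mathsf E\big((\mathit{go}_u\wedge\mathit{go}_v)\ \mathsf U\ (\mathit{end}_u\wedge\mathit{at}_v)\big),\\
u\preceq v&\ \mapsto\ \mathsf E\big((\mathit{go}_u\wedge\mathit{go}_v\wedge x_u=x_v)\ \mathsf U\ (\mathit{end}_u\wedge\mathit{at}_v\wedge x_u=x_v)\big),\\
u\sim v&\ \mapsto\ \mathsf E\big((\mathit{go}_u\wedge\mathit{go}_v)\ \mathsf U\ (\mathit{end}_u\wedge\mathit{end}_v\wedge x_u=x_v)\big).
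\end{aligned}$$

We translate $\mathit{own}_g(u)$ as

$$\langle\!\langle\mathit{Ags}\rangle\!\rangle_{x_C,y_C,z_C}\,\langle\!\langle g\rangle\!\rangle_{z_C}\ \mathsf E\big((\mathit{go}_u\wedge\mathit{go}_C\wedge x_u=x_C)\ \mathsf U\ (\mathit{end}_u\wedge\mathit{mark}_C\wedge x_u=x_C)\big).$$

The part after the quantifiers says that $u\in M_C$. The three strategies of $C$ can differ only at choice states of $g$, so the formula implies $\mathit{own}_g(u)$. The converse is witnessed by (2).

*Reals.* By independence,

$$w(\sigma,u)=\frac{\mathbb P\big((\mathit{go}_u\wedge x_\sigma=x_u)\ \mathsf U\ (\mathit{end}_u\wedge x_\sigma=x_u)\big)}{\mathbb P(\mathit{go}_u\ \mathsf U\ \mathit{end}_u)},$$

and the denominator is positive. A real variable receives ten plays, representing a history $u$ and strategies $\sigma_1,\ldots,\sigma_4$. Its value is

$$\frac{w(\sigma_1,u)-w(\sigma_2,u)}{w(\sigma_3,u)-w(\sigma_4,u)}.$$

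The representation is valid if that of $u$ is valid and this denominator is non-zero.

Every real has a representation. Choose a choice history $h$ with $|h|\ge T$, and a successor $s$ on which two members of $D(\mathrm{last}(h))$ differ. Then $u=hs$ is clocked, and $w(\cdot,u)$ takes all values in some non-degenerate interval. Every real is a quotient of two differences of such values.

Each atom involving reals now compares rational functions of probability expressions with non-zero denominators. Multiplying by the squares of the denominators turns it into a comparison of probability expressions.

*Quantifiers.* Boolean connectives are kept. An existential quantifier becomes one quantifier $\langle\!\langle\mathit{Ags}\rangle\!\rangle_x$ for each play $x$ of the variable, followed by the conjunction of the validity condition and the translated subformula. Universal quantifiers are dual. Reusing a first-order variable overwrites only its own plays, so correctness follows by induction. All strategy quantifiers are outside probability operators. ∎

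### B.3 Recognizing the Game

Fix a computable numbering $(\mathcal G_e,I_e)_{e\in\mathbb N}$ of all games whose state set is an initial segment of $\mathbb N$, each with a non-empty set of states.

**Lemma 5.** *There are first-order formulas $\mathrm{Nat}(o,\xi)$ and $\mathrm{Tw}(o,e)$, with $o$ a history variable, such that the following holds whenever $(\mathcal G,r)$ is $T$-live and $|o|=T$:*

- *$\mathrm{Nat}(o,\xi)$ holds iff $\xi\in\mathbb N$;*
- *$\mathrm{Tw}(o,e)$ holds iff $e\in\mathbb N$ and $(\mathcal G,\{r\}_T)\approx(\mathcal G_e,I_e)$.*

*Proof.* Call a history *late* if its length is at least $|o|$. All late histories are clocked. Among them we can therefore define the relation $|v|=|u|+1$, the *children* $us$ of $u$, and the choice histories. If $w(\sigma,u)>0$, we can also refer to $\sigma(u)(s)=w(\sigma,us)/w(\sigma,u)$.

*Functions on choice histories.* Say that strategies $(\sigma,\sigma_0,\sigma_1)$ *assign* $\xi$ to a late choice history $h$ if all three give $h$ positive probability and $\xi$ is the unique real with

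$$(1+\xi)\,\sigma(h)(s)=\sigma_0(h)(s)+\xi\,\sigma_1(h)(s)\qquad\text{for all children }hs.$$

This is a first-order condition.

Every function $f$ from the late choice histories to $[0,\infty)$ arises in this way. At each such $h$, take distinct $\mu,\nu\in D(\mathrm{last}(h))$ and set

$$\sigma_0(h)=\frac{\gamma(h)+\mu}{2},\qquad\sigma_1(h)=\frac{\gamma(h)+\nu}{2},\qquad\sigma(h)=\frac{\sigma_0(h)+f(h)\sigma_1(h)}{1+f(h)}.$$

Elsewhere follow $\gamma$. All histories then have positive probability, and the solution $\xi=f(h)$ is unique because $\sigma(h)\ne\sigma_1(h)$. So we can quantify over all such functions, by quantifying over the triples that assign a non-negative value to every late choice history.

*Natural numbers.* There are choice histories of every length at least $T$. Hence exactly one function $f$ satisfies $f(h)=0$ whenever $|h|=|o|$, and $f(h')=f(h)+1$ whenever $|h'|=|h|+1$. Its range is $\mathbb N$, which defines $\mathrm{Nat}$. It also defines the *level* $\ell(u)=|u|-T$ of each late history $u$, as the value of $f$ at a choice history of the same length. All computable relations on $\mathbb N$ are now definable.

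*Functions on all late histories.* Say that an $\mathbb N$-valued function $f$ *represents* a function $\lambda$ from the late histories to $\mathbb N$ if the following holds. For every late $u$ and every choice history $h\succeq u$, entry number $\ell(u)$ of the finite sequence coded by $f(h)$ is $\lambda(u)$.

Every $\lambda$ has a representation: let $f(h)$ list the values of $\lambda$ on the late prefixes of $h$. Conversely, every late history is a prefix of a choice history, so $f$ represents at most one function. Both "$f$ represents a function" and the graph of that function are first-order definable. We can thus quantify over all $\lambda$.

*The twist.* The formula $\mathrm{Tw}(o,e)$ states that $e\in\mathbb N$ and that some $\lambda$ satisfies the following conditions for all late $u,v$ and all $t\in\mathbb N$.

1. If $|u|=|v|$, then $\lambda(u)=\lambda(v)$ iff $u\sim v$.
2. $\{\lambda(u)\mid\ell(u)=t\}=(I_e)_t$.
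3. The color of $\lambda(u)$ in $\mathcal G_e$ is the color of $\mathrm{last}(u)$.
4. A rational vector $\nu$ on the states of $\mathcal G_e$ lies in $D_e(\lambda(u))$ iff there is a strategy $\sigma$ with $w(\sigma,u)>0$ such that $\nu(\lambda(us))=\sigma(u)(s)$ for all children $us$, and $\nu$ vanishes at all other coordinates.

These conditions are first-order. Rational vectors are coded by natural numbers, and all statements about $\mathcal G_e$ that occur are computable.

Conditions 1 and 2 say that $\lambda(u)=\theta_{\ell(u)}(\mathrm{last}(u))$ for bijections $\theta_t\colon\{r\}_{T+t}\to(I_e)_t$. Condition 3 is then (T1). Condition 4 says that $D_e(\theta_t(s))$ and $\theta_{t+1}D(s)$ have the same rational points, for all $t$ and $s\in\{r\}_{T+t}$. Both are polytopes with rational vertices, so this is (T2). ∎

### B.4 Bounding the Number of Plays

We use the classical elimination of variables by a pairing function; see [19].

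**Lemma 6.** *There is a constant $k_0$ such that every analytical subset of $\mathbb N$ is definable in $(\mathbb R,+,\cdot,<,\mathbb N)$ with at most $k_0$ distinct variables.*

*Proof.* Let a real $\xi$ code the set $\{i\in\mathbb N\mid\lfloor3^{i+1}\xi\rfloor\equiv1\bmod3\}$. Every subset of $\mathbb N$ has a code, and membership is definable. So all analytical sets are definable in this structure.

A subset of $\mathbb N$ can code two Dedekind cuts. Hence there are definable functions $\mathrm{hd},\mathrm{tl}\colon\mathbb R\to\mathbb R$ such that $(\mathrm{hd},\mathrm{tl})$ maps onto $\mathbb R^2$. Regard a real $\zeta$ as a stack with entries $\mathrm{hd}(\mathrm{tl}^i\zeta)$.

Take a prenex definition of the given set whose atoms have at most three arguments, and keep the values of its variables on the stack. Begin with a stack whose top entry is the free variable. Replace each existential quantifier by $\exists\zeta'\,(\mathrm{tl}\,\zeta'=\zeta\wedge\cdots)$, and each universal quantifier dually, exchanging the roles of $\zeta$ and $\zeta'$ at each level. The $i$-th entry of a stack is retrieved by alternating two further variables in the same way. The number of variables used does not depend on the definition. ∎

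*Proof of Theorem 3.* Statement 3 implies statement 1, which implies statement 2 by Lemmas 1 and 2.

Assume statement 2. Apply Lemma 6 to the set of those $e$ for which $\mathcal G_e\in\mathcal K$ and $I_e$ is the whole state set. Replace the predicate $\mathbb N$ by $\mathrm{Nat}(o,\cdot)$, and call the result $\mathrm{In}(o,e)$. The sentence

$$\Phi:=\forall o'\,\exists o\,\Big(|o'|\le|o|\ \wedge\ \exists e\,\big(\mathrm{In}(o,e)\wedge\mathrm{Tw}(o,e)\big)\Big)$$

has a number of variables that is bounded independently of $\mathcal K$.

Let $\mathcal G\in\mathfrak P$ and $r\in S$. Choose $T_0$ with $\{r\}_t=S$ for all $t\ge T_0$. Since $\mathcal G$ is strongly connected and has a choice state, $(\mathcal G,r)$ is $T$-live for every $T\ge T_0$.

For $|o|\ge T_0$, Lemma 5 shows that the subformula beginning with $\exists e$ holds iff $\mathcal G\approx\mathcal H$ for some $\mathcal H\in\mathcal K$. By invariance, this means that $\mathcal G\in\mathcal K$. There are clocked histories of unbounded length, so the truth value of this subformula for shorter $o$ does not affect $\Phi$. Hence, for every $r$,

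$$\mathfrak A(\mathcal G,r)\models\Phi\iff\mathcal G\in\mathcal K.$$

Let $\psi$ be the translation of $\Phi$ given by Lemma 4. Its plays are among $x_1,\ldots,x_N$ for a constant $N$. The required sentence is

$$\forall x_1\ldots\forall x_N\ \Big(\bigwedge_{i}x_i=x_1\Big)\Rightarrow\psi.\qquad∎$$

*Proof of Theorem 4.* Necessity follows from Lemma 1 with $I=\{r\}$ and from Lemma 2.

For sufficiency, let $\mathrm{In}(o,e)$ instead express that $I_e$ is a singleton $\{r_e\}$ and that $(\mathcal G_e,r_e)$ belongs to the class. In a $0$-live game every history is clocked, including the one of length $0$. By Lemma 5 with $T=0$ and by invariance, the class is defined by

$$\exists o\,\Big((\forall v\ |o|\le|v|)\ \wedge\ \exists e\,\big(\mathrm{In}(o,e)\wedge\mathrm{Tw}(o,e)\big)\Big).$$

Lemma 4 translates this sentence into a closed body of the required form. We take $N$ large enough for both theorems. ∎
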